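# How often is the deepest cut implied by facet-defining cuts?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The deepest cut between the origin O and a polytope Q is not always a combination of facet-defining cuts. We determine how often it is when Q is the convex hull of m independent standard Gaussian points in ℝⁿ, conditioned on O ∉ Q. As n → ∞, the probability tends to 0 for m = n+1 and m = n+2, and to 1 uniformly over all m ≥ n+3. Boundedness of the relevant face of the reverse polar does not explain this, since its threshold is m ≈ 1.23n. The proof rests on a theorem about unbounded random polyhedra. In its simplest case, the origin lies with high probability in the convex hull of the vertices of {y ∈ ℝᵖ : g_j·y ≤ 1, j = 1, …, p+r}, where the g_j are independent standard Gaussian vectors and p → ∞, exactly when r ≥ 3.

**Key-words:** separation, deepest cut, facets, reverse polar, random polyhedra

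## Introduction

A hyperplane separating a point from a polyhedron is commonly judged by two criteria: its distance to the point, called its depth, and whether it defines a facet. One hyperplane may be unable to satisfy both. Cadoux [3] therefore proposed to generate several facet-defining cuts which together imply the deepest one. In terms of the reverse polar [1, 5], this means writing the point of least norm of an unbounded polyhedron as a convex combination of its vertices. A planar example in [3] shows that such a combination may not exist. We ask whether this example is the rule or the exception.

Each criterion has also been pursued separately. In [4], facets are separated with one linear program, and in [10], deepest cuts are used for Benders decomposition. The vertex set of an unbounded polyhedron is a difficult object: in [11], generating it is shown to be hard. For random polyhedra, the closest results we know are Wendel's theorem [15] and the face counts for projected orthants in [6]. Wendel's theorem gives the probability that the polyhedron is bounded, in which case all its points are convex combinations of vertices. We know of no earlier result on the convex hull of the vertices in the unbounded case.

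We answer the question for the convex hull of m centered Gaussian points in high dimension n. The transition occurs between m = n+2 and m = n+3. The reason is a rigidity phenomenon. An obstruction to the decomposition is a function on a set of vectors in ℝ^{m−n} which must be nearly linear along most hyperplanes. From dimension three on, such a function is nearly linear everywhere, and a linear function is not an obstruction.

Section 1 states the main result and reduces it to a question on random sections of an orthant. Section 2 treats codimensions one and two, as well as large codimension. Section 3 treats the remaining range by the rigidity argument. Section 4 returns to cuts and locates the threshold for boundedness.

## 1 Deepest cut of a Gaussian polytope

### 1.1 Decomposable cuts

Let Q ⊂ ℝⁿ be a full-dimensional polyhedron with O ∉ Q. Denote by q* the projection of O onto Q, and put ρ = ‖q*‖. The reverse polar of Q is

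$$Q^-=\{d : d\cdot x\le -1 \text{ for all } x\in Q\}.$$

We recall the following facts ([3], Theorems 2.2, 2.3 and 2.5; the first comes from [5]).

**Theorem 1.1** The vertices of Q⁻ are the vectors d for which d·x ≤ −1 defines a facet of Q. The unique deepest cut is d*·x ≤ −1, where d* = −q*/ρ² is the point of least norm of Q⁻.

**Definition (Decomposable cut)** The deepest cut is *decomposable* if d* is a convex combination of vertices of Q⁻.

From now on, Q = conv(p₁, …, p_m), where m > n and the p_i are independent standard Gaussian vectors of ℝⁿ. Our main result, proved in section 4, is the following.

**Theorem 1.2 (Threshold for decomposability)** Let π(n,m) be the probability, conditional on O ∉ Q, that the deepest cut is decomposable. As n → ∞,

$$\pi(n,n+1)\to0,\qquad \pi(n,n+2)\to0,\qquad \inf_{m\ge n+3}\pi(n,m)\to1 .$$

By Wendel's theorem, the conditioning is immaterial when m ≤ (2−ε)n for a fixed ε > 0.

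### 1.2 A face of the reverse polar

The set F = {d ∈ Q⁻ : d·q* = −1} is a face of Q⁻ containing d*, so only its vertices can occur in a decomposition of d*. Call p_j *inactive* if p_j·q* > ρ², and define its slack by s_j = p_j·q*/ρ − ρ. Let M be the number of inactive points, and put r = m − n.

**Lemma 1.3** Condition on O ∉ Q. Almost surely M ≥ r. Given M and ρ, the slacks are independent, each distributed as Z − ρ conditioned on Z > ρ, where Z is standard normal. Given also the slack vector s ∈ ℝ^M, the pair (F, d*) is affinely isomorphic to a pair distributed as (P, s), where

$$P=\{z\in\mathbb R^M : z\ge0,\ Bz=Bs\}\tag{1}$$

and B is an r × M matrix of independent standard normal entries.

*Proof* For 1 ≤ |I| ≤ n, let q_I be the projection of O onto the affine hull of (p_i)_{i∈I}. Let E_I be the event that q_I lies in the relative interior of their convex hull and that p_j·q_I > ‖q_I‖² for all j ∉ I. By Carathéodory's theorem, these events partition {O ∉ Q} up to a null set. On E_I we have q* = q_I and M = m − |I| ≥ r.

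Condition on E_I and on (p_i)_{i∈I}. The other points remain independent, and only their components along q* are constrained. This gives the law of s. Their components g_j orthogonal to span(p_i : i ∈ I) are standard Gaussian in dimension n − |I| = M − r, and are independent of s. Moreover,

$$F=\{d^*+y:\ y\perp p_i\ (i\in I),\quad \rho\,g_j\cdot y\le s_j\ (j\notin I)\}.$$

The map y ↦ (s_j − ρ g_j·y)_j is almost surely injective. Its range is s plus a uniformly distributed subspace of codimension r, and this subspace has the law of ker B. ∎

## 2 Vertices of a random polyhedron

### 2.1 The theorem

Put L = log M. In sections 2 and 3, the vector s is deterministic. Rescaling it does not change the problem.

**Definition (Regular vector)** A vector s ∈ ℝ^M with positive entries is *regular* if its entries have mean 1, none exceeds L, and at most M^{3/4}L of them are smaller than M^{−1/4}.

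**Theorem 2.1** Let s be regular and let P be given by (1). As M → ∞, the probability that s is a convex combination of vertices of P tends to 0 for r = 1, 2, and to 1 for 3 ≤ r ≤ M. The convergence is uniform in s and r.

The last statement of the abstract is the case s = (1, …, 1). Below, "with high probability" always includes this uniformity, and M is assumed large. The letters c₀ and C denote positive absolute constants.

Put t = Bs and ŝ = s/‖s‖. Every vertex z satisfies Bz = t ≠ 0. Hence a representation of s as a nonnegative combination of vertices is automatically a convex combination.

The vector t is independent of the restriction of B to s^⊥. After rotating ℝ^r so that t points along the last axis, we may therefore write

$$B=\begin{pmatrix}\bar B\\ h^{\top}\end{pmatrix},\qquad h=\chi\hat s+\xi .\tag{2}$$

Here ξ and the r − 1 rows of B̄ are standard Gaussian in s^⊥, χ has the chi distribution with r degrees of freedom, and all of these are independent.

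### 2.2 One or two equations

*Proof of Theorem 2.1 for r ≤ 2* If r = 1, each vertex has one nonzero coordinate, and the corresponding entry of B has the sign of t. Since s > 0, a decomposition requires all entries of B to have the same sign. This has probability 2^{1−M}.

Let r = 2. Write x for the single row of B̄, and put β_j = h_j/x_j. Almost surely, each vertex z has two nonzero coordinates i and j, with z_i x_i = −z_j x_j > 0. Since h·z > 0, we have β_i > β_j. Thus

$$\sum_k z_kx_k\,g(\beta_k)\ge0$$

for every nondecreasing function g. If s is a combination of vertices, it satisfies the same inequalities.

Take g(β) = sign(β)·1{|β| ≥ β₀}, with β₀ > 0 arbitrary, and order the indices by decreasing |β_j|. We obtain the necessary condition

$$S_k:=\sum_{j\le k}\operatorname{sign}(h_j)\,a_j\ge0\quad(k=1,\dots,M),\qquad a_j=s_j|x_j|.\tag{3}$$

The law of h has density √(2π)(ŝ·h)₊ with respect to the standard Gaussian law. The second moment of this density is an absolute constant. By Cauchy–Schwarz, it is enough to prove that (3) has probability o(1) when h is standard Gaussian. In that case, given x and all the |h_j|, the signs in (3) are independent and fair.

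Write x as the projection onto s^⊥ of a standard Gaussian vector. With high probability, max a_j ≤ L² and Σ a_j ≥ M/2, so that Σ a_j² ≥ M/4. Stopping the walk at its first negative value gives E[S_M; (3) holds] ≤ L². The conditional probability of (3) is therefore at most

$$L^2M^{-1/4}+\Pr(|S_M|\le M^{1/4}),$$

which tends to 0 by the Berry–Esseen theorem. ∎

### 2.3 Many equations

We use the Gaussian form of the Garnaev–Gluskin theorem ([9]; see [7], chapter 10). For k < M, with probability at least 1 − Ce^{−c₀k}, every z in the kernel of a standard Gaussian k × M matrix satisfies

$$\|z\|_1\ge c_0\sqrt{k/\log(eM/k)}\;\|z\|.$$

*Proof of Theorem 2.1 for r ≥ M^{4/5}* Consider the pointed cone N = {z ≥ 0 : B̄z = 0}, which contains s. We claim that, with high probability,

$$\hat s\cdot z\ge c_0\sqrt r\,M^{-3/4}/L\quad\text{for every unit vector } z\in N.\tag{4}$$

Adding gŝᵀ to B̄, with g an independent standard Gaussian vector, produces a standard Gaussian matrix and does not change the action on s^⊥. So, with high probability, ‖z′‖₁ ≥ K‖z′‖ on s^⊥ ∩ ker B̄, where K = c₀√(r/L).

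Write a unit vector z ∈ N as aŝ + z′, with z′ ⊥ s. We may assume 0 ≤ a ≤ 1/2, and then ‖z‖₁ ≥ K/2 − a√M. The coordinates where s_j < M^{−1/4} contribute at most (M^{3/4}L)^{1/2} ≤ K/4 to ‖z‖₁. Consequently,

$$a\|s\|=s\cdot z\ge M^{-1/4}\big(K/4-a\sqrt M\big).$$

Since ‖s‖ ≤ √(ML), this proves (4).

Now write s as a positive combination of at most M unit vectors on extreme rays of N, using any measurable rule that depends only on N and s. For each of these vectors z, we have h·z = χ ŝ·z + ξ·z. With high probability χ ≥ √r/2, and (4) then makes the first term at least M^{0.04}. Given B̄, the second term is a centered normal variable of variance at most 1.

By a union bound, all these vectors satisfy h·z > 0 with high probability. As P is the section of N by the hyperplane h·z = ‖t‖, each of them is a positive multiple of a vertex of P. ∎

## 3 Few equations

In this section 3 ≤ r ≤ M^{4/5}, and B is the unrotated matrix of (1), with columns b₁, …, b_M. We show that s is a combination of points taken from bounded faces of P.

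### 3.1 Slabs

Write X ≼ Y when X ≤ L^C Y for an absolute constant C. Set

$$\eta=\sqrt{r/M},\qquad \delta=\eta^{1.1},\qquad \gamma=\eta^{1.05},\qquad \delta'=\eta^{0.8}.$$

Since η ≤ M^{−1/10}, any fixed positive power of η absorbs any fixed power of L.

Let t̄ = t/‖t‖ and τ = ‖t‖/M. Choose, as a measurable function of t, a subspace W ⊂ ℝ^r which contains t and has dimension ℓ = min(r, 11). Let Π be the projection onto W, and let θ(b) be the sine of the angle between Πb and t. For a unit vector ν ∈ W, define the one-sided slab

$$S(\nu,\delta)=\{b\in\mathbb R^r: 0<\nu\cdot b<\delta\|\Pi b\|\}.$$

Let Γ be the standard Gaussian measure on ℝ^r, and let μ be the probability measure giving mass s_j/M to b_j. Call a set *simple* if it is defined by at most five inequalities, each comparing either a linear form y·b with a constant, or |y·b| with a multiple of ‖Πb‖.

**Lemma 3.1** With high probability, the following hold.

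1. We have η/L ≤ τ ≤ ηL. For all j, ‖Πb_j‖ ≤ L and θ(b_j) ≥ η/(4L²).
2. For every simple set A, |μ(A) − Γ(A)| ≼ η√Γ(A) + η².
3. For every unit vector y, ∫_{|y·b|>L} |y·b| dμ ≼ η².

*Proof* 1. The bounds on τ follow from ‖t‖ = ‖s‖χ and M ≤ ‖s‖² ≤ ML. Given t, the vector b_j is Gaussian with covariance (1 − s_j²/‖s‖²)I and mean s_j t/‖s‖², whose norm is at most Lτ. A union bound gives ‖Πb_j‖ ≤ L for all j.

A second union bound shows that, for all j, the component of Πb_j orthogonal to t has norm at least M^{−1/(ℓ−1)}/L. Finally, M^{−1/(ℓ−1)} ≥ η/4 both when r ≤ 11 and when 11 < r ≤ M^{4/5}.

2. We prove the bound simultaneously for all subspaces W of dimension ℓ, so that the dependence of W on t is harmless. Simple sets are described by polynomials of bounded degree in O(r) parameters. By Warren's bound on sign patterns [14], they have T = M^{O(r)} traces on any 2M points.

We apply the relative Vapnik–Chervonenkis inequality ([2], Theorem 5.1). For k ≤ M independent points of law Γ, it gives the following with probability at least 1 − M^{−2}: every set A of the class contains

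$$k\Gamma(A)+O\big(\sqrt{k\Gamma(A)\Lambda}+\Lambda\big)$$

of the points, where Λ = log(8TM²) = O(rL). Use this for each of the at most M samples {b_j : s_j > x}, and integrate over 0 ≤ x ≤ L.

3. The submatrix B_J formed by a set J of columns satisfies Pr(‖B_J‖ > √r + √|J| + x) ≤ e^{−x²/2}. By a union bound, ‖B_J‖² ≤ C(r + |J|L) for all J, with high probability.

Take J = {j : |y·b_j| > L} and X = Σ_{j∈J}(y·b_j)². Then X ≤ Cr + CX/L, so X ≤ 2Cr. The integral in the statement is at most X/M. ∎

The rest of the section is deterministic and assumes the conclusions of Lemma 3.1. Let σ be the uniform probability measure on the unit sphere of W. Put

$$\omega(\nu)=\nu\cdot\bar t,\qquad \Omega=\{\nu:\omega(\nu)\ge\gamma\},\qquad \langle X\rangle=\int_\Omega X(\nu)\,d\sigma(\nu).$$

We share the mass of each column among the slabs that contain it. Set

$$w(b)=\sigma\{\nu\in\Omega: b\in S(\nu,\delta)\},\qquad d\mu_\nu=\mathbf 1_{S(\nu,\delta)}\,\frac{d\mu}{w}.$$

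The next lemma shows that w is positive on the columns. It follows that ⟨μ_ν⟩ = μ.

**Lemma 3.2** Let ν and ν′ be unit vectors of W.

1. For all j, c₀δ ≤ w(b_j) ≤ Cδ. Moreover ⟨1/ω⟩ ≼ 1 and ⟨1/ω²⟩ ≼ 1/γ. If θ(b) ≥ 1/2, then ⟨1{b ∈ S(ν,δ)}/ω⟩ ≼ δ.
2. If e = v + λν with v ⊥ ν, then
$$\int|e\cdot b|\,d\mu_\nu\preccurlyeq\|v\|+\delta|\lambda|,\qquad \Big|\int e\cdot b\,d\mu_\nu\Big|\preccurlyeq\eta^{0.45}\|v\|+\delta|\lambda| .$$
3. For every unit vector y ⊥ ν,
$$\mu\big(S(\nu,\delta)\cap\{\theta\ge1/2,\ y\cdot b\ge c_0\}\big)\ge c_0\delta.$$
If |ν·ν′| ≤ 0.9 and y is also orthogonal to ν′, then
$$\mu\big(S(\nu,\delta)\cap S(\nu',\delta')\cap\{y\cdot b\ge c_0\}\big)\ge c_0\delta\delta'.$$

*Proof* Since 3 ≤ ℓ ≤ 11, each coordinate has a bounded density under σ. Moreover, for orthonormal y₁, y₂ ∈ W,

$$\sigma\{|\nu\cdot y_1|\le x_1,\ |\nu\cdot y_2|\le x_2\}\le Cx_1x_2.\tag{5}$$

1. Put b̂ = Πb/‖Πb‖ and write t̄ = ±√(1−θ²) b̂ + θy, where y ∈ W is a unit vector orthogonal to b̂. The band {ν : 0 < ν·b̂ < δ} has measure 2a, where a is independent of b and of order δ. Half of this band satisfies ν·y > 0.

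On the band, |ω − θ ν·y| < δ ≤ γ. So the conditions ω ≥ γ and ν·y > 0 agree unless |ν·y| ≤ 2γ/θ. By (5),

$$|w(b)/a-1|\le C\gamma/\theta(b).\tag{6}$$

On the columns the right side is o(1), by Lemma 3.1.

The bounds on ⟨1/ω⟩ and ⟨1/ω²⟩ follow from the bounded density of ω. If θ(b) ≥ 1/2, then (5) shows that the part of the band where γ ≤ ω ≤ x has measure at most Cδx. Summing over dyadic values of x gives the last assertion.

2. Write S = S(ν,δ). We have μ(S) ≼ δ, and |ν·b| ≤ δL for the columns in S. This accounts for the terms in λ.

Let y ⊥ ν be a unit vector. By Lemma 3.1(3), ∫_A |y·b| dμ ≼ μ(A) + η² for every set A. Taking A = S gives the first estimate.

For the second, the map b ↦ 2(ν·b)ν − b preserves Γ and S and changes the sign of y·b. Apply Lemma 3.1(2) to the sets S ∩ {±y·b > x}, integrate over 0 ≤ x ≤ L, and bound the tail by Lemma 3.1(3). The Gaussian terms cancel, leaving

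$$\Big|\int_Sy\cdot b\,d\mu\Big|\preccurlyeq\eta\sqrt\delta+\eta^2\preccurlyeq\delta\eta^{0.45}.$$

It remains to replace the constant weight 1/a by 1/w. Choose a unit vector y₀ ∈ W orthogonal to ν and t. Since |y₀·b̂| ≤ θ(b), (5) gives Γ(S ∩ {θ < √γ}) ≤ Cδ√γ. The μ-measure of this set is therefore ≼ δ√γ. Splitting S according to whether θ < √γ, and using (6), we get

$$\int_S|y\cdot b|\,\big|1/w-1/a\big|\,d\mu\preccurlyeq\sqrt\gamma\le\eta^{0.45}.$$

3. As δδ′ = η^{1.9}, Lemma 3.1(2) reduces both bounds to the corresponding bounds for Γ.

Let b′ be the component of b orthogonal to ν, and take y₀ as above. The event |y₀·b′| ≥ max(1, ¾‖Πb′‖) is symmetric under b′ ↦ −b′, and its probability is bounded below. Since Pr(|y·b′| < c₀) ≤ c₀, its intersection with {y·b′ ≥ c₀} still has probability bounded below when c₀ is small. The independent event 0 < ν·b < δ has probability of order δ. Together these events imply b ∈ S(ν,δ) and θ(b) ≥ 1/2.

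For the second bound, take y₀ ∈ W orthogonal to ν and ν′. In the same way, the event {|y₀·b| ≥ 1, y·b ≥ c₀} has probability bounded below. It is independent of {0 < ν·b < δ, 0 < ν′·b < δ′}, whose probability is of order δδ′. ∎

### 3.2 Decomposition along bounded faces

For ν ∈ Ω, define

$$K_\nu=\{z\ge0:\ Bz\in\mathbb Rt,\quad z_j=0\text{ whenever }\nu\cdot b_j\le0\}.$$

A nonzero z ∈ K_ν has ν·Bz > 0, so Bz is a positive multiple of t. Thus K_ν is generated by a face of P. This face is bounded, because its points satisfy Σ z_j ν·b_j = ν·t, with positive coefficients on their support. Every element of K_ν is therefore a nonnegative combination of vertices of P. The next result completes the proof of Theorem 2.1.

**Theorem 3.3** For M large, the conclusions of Lemma 3.1 imply s ∈ Σ_{ν∈Ω} K_ν.

*Proof* There are finitely many distinct cones K_ν. If the statement fails, some c ∈ ℝ^M is nonnegative on all of them and satisfies c·s < 0. By Farkas' lemma, for each ν ∈ Ω there is a vector u(ν) ⊥ t such that c_j ≥ u(ν)·b_j whenever ν·b_j > 0. We take u(ν) to depend only on this set of indices, so that it is measurable.

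Choose u ∈ ℝ^r minimizing Σ s_j|c_j − u·b_j|. Put

$$f(b_j)=c_j-u\cdot b_j,\qquad \kappa=u\cdot\bar t,\qquad e(\nu)=u(\nu)-u.$$

Then

$$f(b)\ge e(\nu)\cdot b\ \text{ for all columns with }\nu\cdot b>0,\qquad e(\nu)\cdot\bar t=-\kappa,\qquad\int f\,d\mu<-\kappa\tau.\tag{7}$$

Write e(ν) = v(ν) + λ(ν)ν with v(ν) ⊥ ν. The middle relation in (7) gives

$$|\lambda|\le(|\kappa|+\|v\|)/\omega.\tag{8}$$

If κ < 0, take ν = t̄ in (7). Then f ≥ |κ| on the set {t̄·b ≥ 1, v(t̄)·b ≥ 0}, whose μ-measure is bounded below. Hence, in all cases, κ ≥ −C∫|f| dμ. Together with the last relation in (7), this excludes f = 0. We scale c so that

$$\int|f|\,d\mu=1,\qquad\kappa\ge-C.\tag{9}$$

We shall find u₀ with ∫|f − u₀·b| dμ < 1, which contradicts the choice of u.

*Step 1 (Size of e).* Put

$$H(\nu)=\delta^{-1}\int_{S(\nu,\delta)\cap\{\theta\ge1/2\}}|f|\,d\mu.$$

By Lemma 3.2(1) and (9), ⟨H⟩ ≤ ⟨H/ω⟩ ≼ 1.

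When v ≠ 0, integrate the first relation of (7) over the first set of Lemma 3.2(3), with y = v/‖v‖. This gives ‖v‖ ≼ H + δ|λ|. Insert (8). Since δ/ω ≤ η^{0.05}, the term in ‖v‖ on the right can be absorbed, and ‖v‖ ≼ H + δ|κ|/ω. Using Lemma 3.2(1) and (8) again,

$$\langle\|v\|\rangle\preccurlyeq1+\delta|\kappa|,\qquad\langle|\lambda|\rangle\preccurlyeq1+|\kappa|.\tag{10}$$

*Step 2 (f is nearly linear on most slabs).* Let G(ν) = ∫(f − e(ν)·b) dμ_ν. The integrand is nonnegative by (7). Since ⟨μ_ν⟩ = μ, the relations (7) and (10) and Lemma 3.2(2) give

$$0\le\langle G\rangle\le-\kappa\tau+L^C\big(\eta^{0.45}+\delta|\kappa|\big).$$

Here η/L ≤ τ ≤ ηL, so L^Cδ ≤ τ/2. If κ ≥ 0, we deduce ⟨G⟩ + κτ/2 ≼ η^{0.45}. If κ < 0, we use (9). In both cases |κ| ≼ η^{−0.55}, and

$$\langle G\rangle\preccurlyeq\eta^{0.45},\qquad\langle\|e\|\rangle\preccurlyeq\eta^{-0.55}.\tag{11}$$

*Step 3 (Comparison of two slabs).* For ν, ν′ ∈ Ω with |ν·ν′| ≤ 0.9, let Δ(ν,ν′) be the distance from e(ν′) − e(ν) to span(ν,ν′). Put Δ = 0 for the other pairs.

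For the columns in A = S(ν,δ) ∩ S(ν′,δ′), relation (7) gives

$$(e(\nu')-e(\nu))\cdot b\le f(b)-e(\nu)\cdot b.$$

The component of such a column in span(ν,ν′) has norm ≼ δ′. When Δ > 0, apply the second bound of Lemma 3.2(3), taking for y the direction of the component of e(ν′) − e(ν) orthogonal to this span. We obtain

$$\Delta(\nu,\nu')\preccurlyeq\frac1{\delta\delta'}\int_A\big(f-e(\nu)\cdot b\big)\,d\mu+\delta'\big(\|e(\nu)\|+\|e(\nu')\|\big).$$

A given column belongs to S(ν′,δ′) for a set of ν′ of measure O(δ′). Hence the first term, integrated over ν′, is O(G(ν)). By (11),

$$\iint_{\Omega\times\Omega}\Delta\,d\sigma\,d\sigma\preccurlyeq\eta^{0.45}+\delta'\eta^{-0.55}\preccurlyeq\eta^{1/4}.\tag{12}$$

*Step 4 (Rigidity).* Fix three orthonormal vectors of W, each having scalar product 1/√3 with t̄. Draw ν₁, ν₂, ν₃ independently and uniformly from caps of small absolute radius around them. These caps lie in Ω. By (11), (12) and Markov's inequality, some choice satisfies, for all i ≠ j,

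$$\|e(\nu_i)\|\preccurlyeq\eta^{-0.55},\qquad\Delta(\nu_i,\nu_j)\preccurlyeq\eta^{1/4},\qquad\langle\Delta(\cdot,\nu_i)\rangle\preccurlyeq\eta^{1/4}.$$

Write e(ν_i) = y_i + Σ_k β_{ik}ν_k, with y_i orthogonal to ν₁, ν₂ and ν₃. Whenever {i,j,k} = {1,2,3}, the middle bound gives ‖y_i − y_j‖ + |β_{ik} − β_{jk}| ≼ η^{1/4}. Set

$$u_0=y_1+\beta_{21}\nu_1+\beta_{32}\nu_2+\beta_{13}\nu_3.$$

Then ‖u₀‖ ≼ η^{−0.55}, and each e(ν_i) − u₀ is at distance ≼ η^{1/4} from the line ℝν_i.

Now let ν ∈ Ω. Among the squared scalar products of ν with three orthonormal vectors, the two smallest have sum at most 2/3. So, if the caps are small enough, there are i ≠ j such that |ν·ν_i| ≤ 0.9, |ν·ν_j| ≤ 0.9, and the Gram determinant of (ν, ν_i, ν_j) is at least 1/4.

The vector e(ν) − u₀ is at distance ≼ Δ(ν,ν_i) + η^{1/4} from span(ν,ν_i), and likewise with j. These two planes meet along ℝν at an angle bounded below. Thus the distance D(ν) from e(ν) − u₀ to ℝν satisfies

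$$D(\nu)\preccurlyeq\eta^{1/4}+\sum_{i=1}^3\Delta(\nu,\nu_i),\qquad\text{so that}\qquad\langle D\rangle\preccurlyeq\eta^{1/4}.$$

Finally, by Lemma 3.2(2) and (11),

$$\int|f-u_0\cdot b|\,d\mu\le\langle G\rangle+\Big\langle\int|(e(\nu)-u_0)\cdot b|\,d\mu_\nu\Big\rangle\preccurlyeq\langle G\rangle+\langle D\rangle+\delta\eta^{-0.55}\preccurlyeq\eta^{1/4}.$$

For M large, the left side is less than 1. This is the required contradiction. ∎

**Remark** Step 4 is a quantitative form of a standard fact from rigidity theory: a complete graph on non-collinear points has only trivial parallel redrawings (see [16]).

**Remark** Both existence proofs are constructive. Section 2.3 needs one Carathéodory decomposition. In Theorem 3.3 there are O(M^{10}) distinct cones K_ν, because dim W ≤ 11. A linear program of polynomial size therefore splits s among bounded faces, and each piece can then be decomposed into vertices.

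## 4 Application to cuts

### 4.1 The number of inactive points

Let φ and Φ be the standard normal density and distribution function, and put

$$\psi(x)=\mathbb E\,(x-Z)_+^2=(1+x^2)\Phi(x)+x\varphi(x).$$

We use Gardner's formula [8], established rigorously in [12] and, for Gaussian points, in [13]. It states that if m/n → α ∈ (0,2), then dist(O,Q) converges in probability to the positive solution ρ_α of ψ(ρ_α) = 1/α.

**Lemma 4.1** If m > n and m/n → α ∈ [1,2), then M/m → 1 − Φ(ρ_α) in probability.

*Proof* Let k = 1 or 2. We have O ∉ Q with k specified points inactive exactly when the hull of the other points misses O and the k points lie strictly beyond its deepest cut. If ρ′ is the distance from O to that hull, this event has probability

$$\mathbb E\big[(1-\Phi(\rho'))^k;\ \rho'>0\big]\longrightarrow(1-\Phi(\rho_\alpha))^k.$$

Hence the mean of M/m has the stated limit, and its variance tends to 0. ∎

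### 4.2 Proof of Theorem 1.2

Consider any sequence m = m(n) > n. Passing to subsequences, we may assume that m − n → ∞ or that m/n → 1. In both cases M → ∞ in probability, conditionally on O ∉ Q. This follows from M ≥ m − n in the first case, and from Lemma 4.1 in the second.

The distance ρ is at most the norm of the average of the p_i. Gaussian concentration therefore gives Pr(ρ > 3) ≤ e^{−2m}. On the other hand, Pr(O ∉ Q) ≥ 2^{−m}, since all first coordinates are positive with that probability. So ρ ≤ 3 with conditional probability tending to 1.

Uniformly for ρ ∈ [0,3], the law of the slacks in Lemma 1.3 has a bounded density, a Gaussian tail, and a mean lying between two positive constants. After division by the mean of its entries, s is thus regular with probability tending to 1. The result follows from Lemma 1.3 and Theorem 2.1, with r = m − n. ∎

### 4.3 Boundedness of the face

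Boundedness of F is an obvious sufficient condition for decomposability. It holds exactly when every facet of Q through q* cuts off O. Its threshold is much larger than that of Theorem 1.2.

**Theorem 4.2** Let ρ₀ ≈ 0.322 be the positive solution of 2ψ(ρ₀) = 1 + Φ(ρ₀), and let α₀ = 1/ψ(ρ₀) ≈ 1.23. Suppose that m > n and m/n → α ∈ [1,2). The probability that F is bounded tends to 0 if α < α₀, and to 1 if α > α₀.

*Proof* By the proof of Lemma 1.3, F is unbounded exactly when M Gaussian vectors in dimension M − r lie in a halfspace through the origin. By Wendel's theorem [15], this has probability Pr(Bin(M−1, 1/2) ≤ M − r − 1).

By Lemma 4.1, F is therefore asymptotically bounded if α − 1 > α(1 − Φ(ρ_α))/2, and asymptotically unbounded under the reverse strict inequality. The first condition reads 2ψ(ρ_α) − Φ(ρ_α) < 1.

The function 2ψ − Φ equals 1/2 at 0, tends to infinity, and has derivative 4xΦ(x) + 3φ(x) > 0 on [0,∞). Since ρ_α decreases with α, the condition is equivalent to α > α₀. ∎

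**Remark** The algorithm of [3] truncates Q⁻ by a normalization constraint. If F is bounded and is kept whole by the truncation, every decomposition of d* into extreme points consists of facet-defining cuts. For n+3 ≤ m ≤ (α₀−ε)n, a sufficiently distant truncation typically creates artificial vertices in F. Theorem 1.2 shows that, with high probability, they are not needed.

**Remark** The answer depends on the model. Take instead Q = {x : Ax ≤ b}, with all entries independent standard normal and m/n → α ∈ (0,2). Let J index the rows violated by O, and let q′ be the projection of O onto {A_J x ≤ b_J}. Decomposability forces q′ = q* ∈ Q. With high probability, ‖q′‖ ≥ ‖b_J‖/‖A_J‖ is bounded below. Each of the roughly m/2 other rows then cuts off q′ independently, with probability bounded below. So in this model the probability of decomposability tends to 0.

## Conclusion

For the convex hull of centered Gaussian points in high dimension, conditioned to miss the origin, the deepest cut is implied by facet-defining cuts with high probability as soon as there are n+3 points. With n+1 or n+2 points, it typically is not. Up to about 1.23n points, the decomposition takes place in an unbounded face of the reverse polar.

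These results are asymptotic, and the estimates of section 3 give no useful bound in moderate dimension. We have not treated points whose distribution is centered away from O, nor split polyhedra arising from a random constraint matrix. The latter are convex hulls of sets given by inequalities, so they share features with both models above.
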